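# LOT SIZING WITH A SHARED INVENTORY BOUND AND FIXED COSTS: INTEGRALITY GAPS AND APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask how strong the inventory-bound inequalities of Atamtürk and Küçükyavuz are in the worst case, and whether they stay strong when many items share the bound. Orders are uncapacitated, there is no backlogging, and the linear and fixed costs are nonnegative but otherwise arbitrary. For one item the integrality gap is at most 3, and at most 2 without fixed costs on inventory. For a shared warehouse we give each item its own horizon in the inequalities and prove that the gap is at most 60, for any number of items and periods. With a common horizon the gap is unbounded. The proof yields a polynomial (60+ε)-approximation algorithm, to our knowledge the first constant-factor guarantee for multi-item dynamic lot sizing with shared storage. When item bounds and a shared bound are both present, there is no polynomial-time approximation scheme unless P = NP.

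*Key words:* Lot sizing, inventory bounds, valid inequalities, integrality gap, approximation algorithms.

## 1. INTRODUCTION

Several items with known, time-varying demands are kept in one warehouse. Each item has linear and fixed costs on its orders and on its inventory, and may have an inventory bound of its own. The warehouse limits the total inventory, and a lease is paid in every period in which it is used. The *lot-sizing problem with a shared warehouse* (LSSW) asks for a cheapest plan that meets all demand on time. Orders are uncapacitated and costs are nonnegative. Costs may be speculative, so that it can pay to fill the warehouse before a price rise.

**Motivation.** Atamtürk and Küçükyavuz (2005) give valid inequalities for the single-item case. As cuts, these close nearly all of the root gap on random instances, and under Wagner-Whitin costs they give an exact formulation. The authors suggest that the inequalities and their extensions may also help in larger models with inventory bounds.

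We ask whether these observations have worst-case counterparts. The *integrality gap* of a relaxation is the supremum, over all instances, of the ratio between the optimal cost and the value of the relaxation. Do the inequalities have a bounded gap under speculative costs? Does any extension keep the gap bounded when the items compete for space?

Both answers are positive.

1. For one item the gap is at most 3. Without inventory fixed costs it is at most 2, and only the order fixed costs are inflated (Theorem 2).
2. For two items, even the single-item convex hulls leave an unbounded gap (Example 1). One further family, in which each item has its own horizon, brings the gap down to at most 60 for any number of items (Theorem 5).
3. LSSW has a polynomial (60+ε)-approximation algorithm (Corollary 10). With both item bounds and a shared bound, it has no polynomial-time approximation scheme unless P = NP (Proposition 11).

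**Relevant literature.** The single-item problem is polynomially solvable (Love, 1973; Atamtürk and Küçükyavuz, 2008). Without inventory bounds, its convex hull is described by Barany et al. (1984) for linear inventory costs and by Van Vyve and Ortega (2004) for fixed ones. Polyhedral work with bounds includes Pochet and Wolsey (1994), Wolsey (2006), Di Summa and Wolsey (2010), and Atamtürk et al. (2017). We know of no published bound on the gap of the inequalities of Atamtürk and Küçükyavuz under general costs.

For several items with shared storage, Dixon and Poh (1990), Minner (2009), and Melo and Ribeiro (2017) develop heuristics and formulations. Akbalik et al. (2015) prove strong NP-hardness. They also give a polynomial algorithm when costs are nonspeculative and the number of items is fixed. We need neither restriction.

Constant factors are known for three neighboring problems. Anily (1991) and Gallego et al. (1996) treat shared storage with constant demand rates. Levi et al. (2008) and Li (2017) treat items that share a capacitated *order* and have unlimited storage. Bar-Noy et al. (2001) and Chakrabarty et al. (2010) cover requirements on a line by intervals of given heights. This last problem is the case of LSSW in which every item has one demand, two possible order periods, and only order fixed costs. In the general case the space saved by an order depends on all other orders of the same item, and savings do not add up. This is the main difficulty.

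We use several known ideas. Section 3 adapts the dual ascent of Jain and Vazirani (2001); see Levi et al. (2006) for primal-dual methods in lot sizing. Proposition 6 reduces interval requirements to laminar ones, as Li (2017) does. The split into large and small heights in Section 4.3, and the grouping by powers of two, follow Chakrabarty et al. (2010). Using a rounding procedure as a separation routine follows Carr et al. (2000). The new step is a preliminary plan whose blocks carry little fractional ordering. Inside such blocks the savings can be made additive.

**Outline.** Section 2 states the model and the inequalities. Section 3 treats one item and Section 4 treats the shared warehouse. Section 5 concludes, and the Appendix proves the hardness results.

## 2. LOT-SIZING PROBLEM WITH A SHARED WAREHOUSE

For integers $k,\ell$ we write $[k,\ell]=\{k,\dots,\ell\}$. Item $j\in[1,m]$ has, in period $t\in[1,n]$, demand $d^j_t$, linear and fixed order costs $p^j_t,f^j_t$, linear and fixed inventory costs $h^j_t,g^j_t$, and inventory bound $u^j_t$. The warehouse has capacity $W_t$ and lease cost $G_t$.

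The variables $y^j_t$ and $i^j_t$ are the order quantity and the closing inventory. The binary variables $x^j_t,z^j_t,w_t$ carry the fixed costs. We set $i^j_0=z^j_0=u^j_0=0$. LSSW is to minimize $fx+py+gz+hi+Gw$ subject to the following constraints for all $j$ and $t$:

$$i^j_{t-1}+y^j_t-i^j_t=d^j_t,\tag{1}$$

$$0\le i^j_t\le u^j_tz^j_t,\qquad 0\le y^j_t\le (d^j_t+u^j_t)x^j_t,\tag{2}$$

$$\sum_{j}i^j_t\le W_tw_t,\qquad z^j_t\le w_t.\tag{3}$$

A solution with $x,z,w$ binary is a *plan*. With one item and without (3), this is the problem LSBI of Atamtürk and Küçükyavuz (2005).

**Assumptions.**

- **(A1)** All data are nonnegative rationals.
- **(A2)** $u^j_{t-1}\le d^j_t+u^j_t$ for all $j$ and $t$.

Assumption (A2) can be enforced by lowering redundant bounds. Items with different, time-invariant unit volumes are covered by measuring each item in units of volume.

**Notation.** For a vector indexed by periods, a double subscript denotes a sum. Thus $d_{k\ell}=d_k+\dots+d_\ell$, which is $0$ if $k>\ell$. We omit $j$ when only one item is involved.

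**2.1. Single-item inequalities.** We write the inequalities in covering form. An inequality with minima on its left side stands for all linear inequalities obtained by picking one term from each minimum. For $1\le k\le\ell\le n$, consider

$$\min\{i_{k-1},\,d_{k\ell}z_{k-1}\}+\sum_{t\in[k,\ell]}\min\{y_t,\,d_{t\ell}x_t\}\ge d_{k\ell},\tag{4}$$

and, if $r=d_{k\ell}-u_{k-1}>0$,

$$\sum_{t\in[k,\ell]}\min\{y_t,\ rx_t,\ d_{t\ell}x_t,\ (d_{kt}+u_t-u_{k-1})x_t\}\ge r.\tag{5}$$

These are inequalities of Atamtürk and Küçükyavuz (2005), rewritten with the equation $i_{k-1}+y_{k\ell}=d_{k\ell}+i_\ell$. Inequality (4) combines their (1) and (8), and (5) is their (3).

*Remark 1.* Their model has a variable initial inventory. To represent it, add a first period with no demand and no order costs, and set $x=1$ there. The instances of (4) and (5) that start in this period are trivial or follow from (2) and their inequalities (1). Hence Theorem 2 below applies to their relaxation as well.

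**Example 1.** Let $K\ge2$, $d^1=(0,K,K)$, $d^2=(0,0,K)$, $W=(2K-1,2K,2K)$, and $u^j_t=\min\{W_t,d^j_{t+1,3}\}$. Let $f^1_2=f^2_2=f^2_3=1$, with all other costs zero. A plan of cost zero would hold at least $2K$ units after period 1, so every plan costs at least 1. Now take $z=w=1$ and

$$y^1=(K-1,1,K),\quad x^1=(1,1/K,1),\qquad y^2=(K,0,0),\quad x^2=(1,0,0).$$

This point satisfies (1)–(3) and costs $1/K$. Item 2 is integral. Item 1 mixes the order vectors $(K,0,K)$ and $(0,K,K)$ with weights $1-1/K$ and $1/K$. So no inequality valid for a single item cuts off the point. □

**2.2. Shared inequalities.** Choose $k\in[2,n]$ and a *horizon* $\ell_j\in[k-1,n]$ for every item. If $\rho=\sum_j d^j_{k\ell_j}-W_{k-1}>0$, consider the flow-cover type inequality

$$\sum_j\sum_{t\in[k,\ell_j]}\min\{y^j_t,\ \rho x^j_t,\ d^j_{t\ell_j}x^j_t\}\ge\rho.\tag{6}$$

**Proposition 1.** *Every plan satisfies (6).*

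*Proof.* Summing (4) over the items with $\ell_j\ge k$ and using (3) gives

$$\sum_j\sum_{t\in[k,\ell_j]}\min\{y^j_t,d^j_{t\ell_j}x^j_t\}\ge\rho.$$

Since $x$ is binary, (6) arises by truncating each of these nonnegative terms at $\rho$. This leaves the sum at least $\rho$. □

**Example 1 (cont.)** Here $\rho>0$ requires $k=2$ and $(\ell_1,\ell_2)\in\{(3,1),(3,2),(3,3),(2,3)\}$. The point satisfies the first three inequalities. The fourth implies $x^1_2+x^2_2+x^2_3\ge1$ and cuts it off. Thus the gap stays unbounded if all items appearing in (6) must have the same horizon. □

Let $\mathcal R$ be the polytope defined by (1)–(6) and $0\le x,z,w\le1$, with (4) and (5) imposed for every item.

## 3. A SINGLE ITEM

**Theorem 2.** *Let $(y,x,i,z)$ satisfy (1), (2), (4), (5), and $0\le x,z\le 1$. Then LSBI has a plan of cost at most $3(fx+py+gz+hi)$. If $g=0$, it has a plan of cost at most $2fx+py+hi$.*

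Let $D_t=d_{1t}$ and $U_t=D_t+u_t$. Both are nondecreasing in $t$. A *unit* is a real number $\theta\in(0,D_n]$. It is due in the period $\beta(\theta)$ with $D_{\beta(\theta)-1}<\theta\le D_{\beta(\theta)}$. Let $J_t=(D_{t-1},U_t]$.

Suppose each unit $\theta$ is ordered in a period $s$ with $\theta\in J_s$. Then $s\le\beta(\theta)$, and the units in stock after period $t$ lie in $(D_t,U_t]$. So such an assignment defines a plan.

Put $H_t=h_t+\dots+h_{n-1}$, with $H_n=0$, and $P_t=p_t+H_t$. The linear cost of ordering $\theta$ in period $s$ is $P_s-H_{\beta(\theta)}$.

**3.1. Opening arcs.** There is an *order arc* for each period, and an *inventory arc* $t$ from period $t$ to period $t+1$ for $t\in[0,n-1]$. All arcs start closed, and inventory arc 0 never opens. A clock $\tau$ increases from 0.

A unit $\theta$ is *reached* if, for some $s$ with $\theta\in J_s$, order arc $s$ and inventory arcs $s,\dots,\beta(\theta)-1$ are open. It is *active* if it is not reached and $\tau\ge H_{\beta(\theta)}$.

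**Definition 1.** A *segment* is a maximal interval $[k,\ell]$ such that order arcs $k,\dots,\ell$ are closed and inventory arcs $k,\dots,\ell-1$ are open.

Segments are disjoint, and every active unit is due in one of them. An active unit $\theta$ due in segment $[k,\ell]$ pays at rate $d\theta$ to each of the following arcs:

- every order arc $t\in[k,\ell]$ with $\theta\in J_t$ and $\tau\ge P_t$;
- inventory arc $k-1$, provided that $k\ge2$, the arc is closed, $\theta\le U_{k-1}$, and $\tau\ge H_{k-1}$.

Fix $\lambda\in\{1,2\}$. Order arc $t$ opens as soon as $\tau\ge P_t$ and it has received $\lambda f_t$. Inventory arc $t\ge1$ opens as soon as $\tau\ge H_t$ and it has received $\lambda g_t$. Arcs that open simultaneously are listed in any order.

The rates change only finitely often. A unit still active after the last change would belong to an interval of units paying order arc $\beta(\theta)$ forever, which is impossible. Hence every unit is reached at some time $\pi(\theta)$, and it is active exactly for $H_{\beta(\theta)}\le\tau<\pi(\theta)$. Let

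$$\Pi=\int_0^{D_n}\big(\pi(\theta)-H_{\beta(\theta)}\big)\,d\theta .$$

**Proposition 3.** $\Pi\le\lambda(fx+gz)+py+hi$.

*Proof.* Fix $\tau$ and a segment $[k,\ell]$ whose set $\Theta$ of active units is nonempty. Then $\tau\ge H_k$, because either $k=\ell$ or inventory arc $k$ is open.

If inventory arc $k-1$ is closed, then $\Theta=(D_{k-1},D_\ell]$ and $|\Theta\cap J_t|=\min\{d_{t\ell},d_t+u_t\}$ for $t\in[k,\ell]$. By (4) and (2),

$$|\Theta|\le\sum_{t\in[k,\ell]}\min\{y_t,\ |\Theta\cap J_t|\,x_t\}+\min\big\{i_{k-1},\ \min\{d_{k\ell},u_{k-1}\}z_{k-1}\big\}.\tag{7}$$

If inventory arc $k-1$ is open, then so is order arc $k-1$, by maximality. Hence $\Theta=(U_{k-1},D_\ell]$, which has length $r=d_{k\ell}-u_{k-1}$, and

$$|\Theta\cap J_t|=\min\{r,\ d_{t\ell},\ d_{kt}+u_t-u_{k-1},\ d_t+u_t\}.$$

By (5) and (2), inequality (7) then holds without its last term.

We bound the term of period $t$ by $y_t$ if $\tau<P_t$. Since $\tau\ge H_k\ge H_t$, this happens for a total time of at most $p_t$. Otherwise we bound it by $x_t$ times the rate at which order arc $t$ is paid.

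The last term vanishes for $k=1$. For $k\ge2$ we bound it by $i_{k-1}$ if $\tau<H_{k-1}$, which happens for a total time of at most $h_{k-1}$. Otherwise we bound it by $z_{k-1}$ times the rate at which inventory arc $k-1$ is paid.

At any time, each arc occurs for at most one segment. No arc receives more than $\lambda$ times its fixed cost. Summing over the segments and integrating over $\tau$ proves the claim. □

**3.2. Deleting arcs.** A set of arcs *serves $\theta$ from $s$* if $\theta\in J_s$, $P_s\le\pi(\theta)$, and the set contains order arc $s$ and inventory arcs $s,\dots,\beta(\theta)-1$. The arcs open at time $\pi(\theta)$ serve $\theta$.

Examine the opened arcs in reverse order, and delete an arc if all units remain served without it. For the second claim of Theorem 2 we delete only order arcs. Let $A$ be the final set. Order each unit $\theta$ in a period $s(\theta)$ that has the smallest $P_s$ among those from which $A$ serves it.

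Every order arc $s\in A$ has a *witness*: a unit $\theta'$ that is not served by the union of $A\setminus\{s\}$ and the arcs opened before $s$. Consequently $A$ serves $\theta'$ from $s$, and $\pi(\theta')$ is at least the opening time of $s$.

**Proposition 4.** *At any time $\tau$, a unit $\theta$ pays at most two order arcs of $A$. If it pays two, then $P_{s(\theta)}\le\tau$.*

*Proof.* Suppose $\theta$ pays order arcs $s<s'$ of $A$. Both are closed at time $\tau$, so their witnesses $\theta'$ have $\pi(\theta')\ge\tau\ge\max\{P_s,P_{s'}\}$. Inventory arcs $s,\dots,s'-1$ are open at time $\tau$, so they were opened before both order arcs.

A witness $\theta'$ of $s'$ satisfies $\theta'>\theta$. Otherwise $D_{s-1}\le D_{s'-1}<\theta'\le\theta\le U_s$. Then $A\setminus\{s'\}$ and the arcs opened before $s'$ would serve $\theta'$ from $s$.

A witness $\theta'$ of $s$ satisfies $\theta'<\theta$. Otherwise $D_{s'-1}<\theta\le\theta'\le U_s\le U_{s'}$. Then $A\setminus\{s\}$ would serve $\theta'$ from $s'$.

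If $\theta$ paid three order arcs of $A$, a witness of the middle one would be both larger and smaller than $\theta$. This proves the first statement.

For the second, $A$ serves a unit larger than $\theta$ from $s'$, so it contains inventory arcs $s',\dots,\beta(\theta)-1$. Since $P_{s'}\le\tau<\pi(\theta)$, it also serves $\theta$ from $s'$. Hence $P_{s(\theta)}\le P_{s'}\le\tau$. □

*Proof of Theorem 2.* Let $\nu(\theta,\tau)$ be the number of arcs of $A$ that $\theta$ pays at time $\tau$. Each arc of $A$ has received exactly $\lambda$ times its fixed cost. So the plan costs at most

$$\int_0^{D_n}\int_{H_{\beta(\theta)}}^{\pi(\theta)}\Big(\mathbf 1[\tau<P_{s(\theta)}]+\frac{\nu(\theta,\tau)}{\lambda}\Big)\,d\tau\,d\theta.$$

Take $\lambda=1$. By Proposition 4, the indicator and the order arcs together contribute at most 2 to the integrand. Inventory arcs contribute at most 1. So the cost is at most $3\Pi$.

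If $g=0$, take $\lambda=2$. All inventory arcs open without payment and are kept. If $\theta$ pays an order arc $s\in A$, then $A$ serves $\theta$ from $s$, and the indicator is zero. So the integrand is at most 1 and the cost is at most $\Pi$.

Proposition 3 now gives both claims. □

**Example 2.** Let $K\ge2$, $d=(0,1,K)$, $u=(K,K,0)$, $f=(1,0,1)$, $p=(0,1,0)$, and $g=h=0$. A plan that omits the order in period 1 or in period 3 has $y_2\ge1$, and one that omits both has $y_2=K+1$. So the optimal cost is 2.

With $\xi=K/(2K-1)$, the point $x=(\xi,1,\xi)$, $y=(K\xi,1-\xi,K\xi)$, $z=1$ satisfies (1), (2), (4), and (5). As $K\to\infty$, we have $fx\to1$ and $py\to1/2$. Thus the gap is at least $4/3$, and the coefficient 2 in Theorem 2 cannot be lowered below $3/2$. □

## 4. SEVERAL ITEMS

**Theorem 5.** *From any rational $(y,x,i,z,w)\in\mathcal R$ one can compute in polynomial time a plan $(\bar y,\bar x,\bar\imath,\bar z,\bar w)$ with*

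$$f\bar x+p\bar y\le60(fx+py)\qquad\text{and}\qquad(\bar\imath,\bar z,\bar w)\le\tfrac54(i,z,w)\ \text{ componentwise}.$$

*In particular, the integrality gap of $\mathcal R$ is at most 60.*

The plan meets all bounds $u^j_t$ and $W_t$ without violation. We first buy supply that enforces the item bounds, and then add supply that enforces the shared bound.

**4.1. Lots.** For $e=(j,s)$ let $L_e=y^j_s/x^j_s$, with $L_e=0$ if $x^j_s=0$. A *lot* of type $e$ is the right to order up to $L_e$ units of item $j$ in period $s$. Using it costs at most $c_e=f_e+p_eL_e$. For every $a\ge0$,

$$\min\{y_e,ax_e\}=\min\{L_e,a\}x_e,\qquad\text{and}\qquad\sum_ec_ex_e=fx+py.$$

Consider one item with a supply $C_t\ge0$ available in each period. Define

$$I_t(C)=\max_{\ell\in[t,n]}\big(d_{t+1,\ell}-C_{t+1,\ell}\big),\qquad t\in[0,n].\tag{8}$$

Then $I_n(C)=0$ and

$$I_{t-1}(C)=\max\{0,\ I_t(C)+d_t-C_t\}.\tag{9}$$

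If $I_0(C)=0$, the orders $\min\{C_t,d_t+I_t(C)\}$ satisfy (1) with inventories $I_t(C)$. We call them the *latest orders* for $C$. Increasing $C$ never increases $I_t(C)$.

**4.2. The item bounds.** In this subsection the item is fixed.

**Proposition 6.** *One can compute in polynomial time integers $N_s\ge0$ with $\sum_sc_sN_s\le30\sum_sc_sx_s$ such that, for every interval $[k,\ell]$ and every $r>0$,*

$$\sum_{s\in[k,\ell]}\min\{L_s,r\}x_s\ge\frac r5\quad\Longrightarrow\quad\sum_{s\in[k,\ell]}L_sN_s\ge r.\tag{10}$$

*Proof.* Lay real intervals of lengths $30x_1,\dots,30x_n$ side by side. Paint them continuously, one after another in nonincreasing order of $L_s$, each from left to right.

Maintain a partition of the line into intervals called *cells*, starting from a single cell. Whenever the painted length in a cell reaches 2, split it into two cells of painted length 1. There are at most $30n$ splits, and the cells ever created form a rooted binary tree. The *core* of a nonroot cell is the part of it that is painted when the cell is created. Each core has length 1.

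Cut the line into pieces at all boundary points of the original intervals, the cells, and the cores. Give cost $c_s$ to each piece of the $s$th interval. We seek a cheapest set of pieces that includes a piece of every core.

A piece lies in the cores of exactly those cells that contain it and were created after it was painted. These cells form a directed path in the tree. So the core-piece incidence matrix is a network matrix, and it is totally unimodular. The lengths of the pieces form a fractional solution of cost $30\sum_sc_sx_s$. Hence linear programming gives an integral solution of no greater cost. Let $N_s$ count its pieces in the $s$th interval.

Fix $v>0$, and consider the moment when exactly the intervals with $L_s\ge v$ are painted. Suppose the stretch of the line belonging to $[k,\ell]$ contains $\alpha$ nonroot cells of the current partition. It then meets at most $\alpha+2$ cells, each of painted length at most 2. Each of the $\alpha$ cells contains a chosen piece that is already painted. Therefore

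$$\sum_{s\in[k,\ell]:\,L_s\ge v}N_s\ \ge\ \alpha\ \ge\ 15\sum_{s\in[k,\ell]:\,L_s\ge v}x_s-2.$$

Integrating over $0<v\le r$ gives

$$\sum_{s\in[k,\ell]}\min\{L_s,r\}N_s\ge15\sum_{s\in[k,\ell]}\min\{L_s,r\}x_s-2r,$$

which implies (10). □

We buy $N_s$ lots in period $s$. From now on $C_s=L_sN_s$ and $b_t=I_t(C)$. Let $\ell(t)$ be the first $\ell\ge t$ with $b_\ell=0$.

**Proposition 7.** *We have $b_t\le u_t$ for all $t\in[0,n]$; in particular $b_0=0$. If $b_t>0$, then*

$$\sum_{s\in[t+1,\ell(t)]}\min\{L_s,d_{s\ell(t)}\}x_s<\tfrac15\,d_{t+1,\ell(t)},\tag{11}$$

*and moreover $b_t\le\frac54i_t$ and $z_t>\frac45$.*

*Proof.* Let $\ell\ge t$ and $r=d_{t+1,\ell}-u_t$. If $r>0$, then (5) and (10) give $C_{t+1,\ell}\ge r$. The same is trivial if $r\le0$. By (8), $b_t\le u_t$.

Now let $b_t>0$ and $r=d_{t+1,\ell(t)}$. By (9), $b_t=r-C_{t+1,\ell(t)}$. So the conclusion of (10) fails for $[t+1,\ell(t)]$, and its hypothesis fails too. Since $d_{s\ell(t)}\le r$, this gives (11).

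Inequality (4) for the same interval then yields $\min\{i_t,rz_t\}>4r/5$. The last two claims follow because $b_t\le r$. □

**4.3. The shared bound.** Apply Section 4.2 to every item, obtaining $C^j$, $b^j$, and $\ell_j(t)$.

**Definition 2.** A *block* of item $j$ is an interval $[k,\ell]$ with $b^j_{k-1}=b^j_\ell=0$ and $b^j_t>0$ for $t\in[k,\ell-1]$. For $s\in[k+1,\ell]$, the pair $e=(j,s)$ has *span* $[k,s-1]$ and *height* $a_e=\min\{L_e,d^j_{s\ell}\}$. It is a *candidate* if $a_e>0$.

Let $E(t)$ be the set of candidates whose span contains $t$. These are exactly the candidates $(j,s)$ with $t<s\le\ell_j(t)$. Put

$$\rho_t=\sum_jd^j_{t+1,\ell_j(t)}-W_t,$$

and call $t$ *critical* if $\rho_t>0$. For critical $t$, inequality (6) with $k=t+1$ and horizons $\ell_j(t)$ reads

$$\sum_{e\in E(t)}\min\{a_e,\rho_t\}x_e\ge\rho_t.\tag{12}$$

These are the only members of (6) that we use. The next statement gives a condition under which the savings from extra supply add up.

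**Proposition 8.** *Fix $t\in[1,n]$. Let $q\ge0$ be supported on $E(t)$, with $\sum_eq_e\ge\rho_t$ and*

$$q^j_{s\ell_j(t)}\le d^j_{s\ell_j(t)}\qquad\text{for all }j\text{ and }s\in[t+1,\ell_j(t)].\tag{13}$$

*Then $\sum_jI_t(C^j+q^j)\le W_t$.*

*Proof.* Fix an item and let $\ell=\ell(t)$. We show that each term in the maximum defining $I_t(C+q)$ is at most $d_{t+1,\ell}-q_{t+1,\ell}$.

For a term with horizon $\ell'\ge\ell$, this follows from $d_{\ell+1,\ell'}-C_{\ell+1,\ell'}\le b_\ell=0$. For $\ell'<\ell$, the term is at most $d_{t+1,\ell'}-q_{t+1,\ell'}$, and the bound follows from (13) with $s=\ell'+1$.

Summing over the items gives a total of at most $\rho_t+W_t-\sum_eq_e\le W_t$. □

Condition (13) calls for upper bounds on the supply of each item, in addition to lower bounds on the total. Both can be kept while rounding, because the spans within a block have a common left end.

For $\kappa\in\mathbb Z$, let *class* $\kappa$ consist of the candidates with $2^\kappa\le a_e<2^{\kappa+1}$. Let $E_\kappa(t)$ be the part of $E(t)$ in class $\kappa$, and let $E^j_\kappa(t)$ be the part of $E_\kappa(t)$ belonging to item $j$. For a set $F$ of candidates, write $x(F)=\sum_{e\in F}x_e$.

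**Proposition 9.** *One can compute in polynomial time integers $M_e\ge0$ for the candidates such that $\sum_ec_eM_e\le20\sum_ec_ex_e$ and, for all $\kappa,j,t$,*

$$M(E_\kappa(t))\ge\lfloor20\,x(E_\kappa(t))\rfloor,\qquad M(E^j_\kappa(t))\le\lceil20\,x(E^j_\kappa(t))\rceil.\tag{14}$$

*Proof.* For each nonempty class $\kappa$, build a network as follows.

- Take nodes $1,\dots,n$ and arcs $(t+1,t)$. Arc $(t+1,t)$ has lower bound $\lfloor20\,x(E_\kappa(t))\rfloor$.
- For each block $[k,\ell]$ of each item $j$, add a directed path from node $k$ through new nodes $(j,k+1),\dots,(j,\ell)$. The arc entering $(j,t+1)$ has upper bound $\lceil20\,x(E^j_\kappa(t))\rceil$.
- For each candidate $e=(j,s)$ of the class, add an arc of cost $c_e$ from $(j,s)$ to node $s$.

All other lower bounds and costs are zero, and all other upper bounds are infinite.

The arcs of the first two kinds form a spanning tree. The fundamental cycle of a candidate $(j,s)$ is directed. It uses arc $(t+1,t)$, and the arc entering $(j,t+1)$, exactly when $t$ is in the candidate's span. So a circulation with values $M_e$ on the candidate arcs carries $M(E_\kappa(t))$ and $M(E^j_\kappa(t))$ on these two arcs.

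The values $20x_e$ define a feasible circulation, and the bounds are integral. Hence there is an integral circulation of no greater cost. □

We also use the following result on *priority line cover* (Chakrabarty et al., 2010, Theorems 3 and 5). Points $t$ on a line have requirements $\rho_t$, and intervals $e$ have heights $a_e$ and costs $c_e\ge0$. Say that $e$ covers $t$ if it contains $t$ and $a_e\ge\rho_t$. Suppose weights $\xi_e\ge0$ cover every point to total extent at least 1. Then a set of intervals that covers every point and costs at most $2\sum_ec_e\xi_e$ can be found in polynomial time.

*Proof of Theorem 5.* We buy further lots so that, for every $t$, their supply dominates a vector $q$ as in Proposition 8. If $t$ is not critical, $q=0$ will do. Call a critical period *tall* if

$$x(\{e\in E(t):a_e\ge\rho_t\})\ge\tfrac15.$$

*Tall periods.* The weights $5x$ form a fractional priority line cover of the tall periods by the spans. So there is a set of candidates of cost at most $10\sum_ec_ex_e$ that contains, for each tall $t$, some $e\in E(t)$ with $a_e\ge\rho_t$. Buy one lot for each member of this set.

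For a tall $t$ and such an $e=(j,s)$, let $q_e=a_e$ and let $q$ be zero elsewhere. Then $q_e\le L_e$, and (13) holds because $a_e\le d^j_{s\ell_j(t)}$.

*Other critical periods.* Buy $M_e$ lots for each candidate, with $M$ from Proposition 9. Let $t$ be critical and not tall. For $e\in E_\kappa(t)$, put $q_e=2^\kappa M_e/6$, which is at most $L_eM_e$. By (12),

$$\sum_{e\in E(t):\,a_e<\rho_t}a_ex_e\ge\tfrac45\rho_t.$$

The powers of two below $\rho_t$ sum to less than $2\rho_t$. The lower bounds in (14) therefore give

$$6\sum_eq_e\ \ge\sum_{\kappa:\,2^\kappa<\rho_t}2^\kappa\big(20\,x(E_\kappa(t))-1\big)\ \ge\ 10\sum_{e\in E(t):\,a_e<\rho_t}a_ex_e-2\rho_t\ \ge\ 6\rho_t.$$

To check (13), fix $j$, let $\ell=\ell_j(t)$, and let $s\in[t+1,\ell]$. Then $b^j_{s-1}>0$ and $\ell_j(s-1)=\ell$. Let $F$ be the set of candidates of item $j$ in periods $s,\dots,\ell$. Then $F=\bigcup_\kappa E^j_\kappa(s-1)$, and all heights in $F$ are at most $d^j_{s\ell}$. The upper bounds in (14), together with (11) for period $s-1$, give

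$$6\,q^j_{s\ell}\ \le\ 20\sum_{e\in F}a_ex_e+\sum_{\kappa:\,2^\kappa\le d^j_{s\ell}}2^\kappa\ \le\ 4d^j_{s\ell}+2d^j_{s\ell}.$$

So (13) holds.

*The plan.* Let $\bar C^j\ge C^j$ be the total supply bought for item $j$. Since $I_0(\bar C^j)\le b^j_0=0$, we can use the latest orders for $\bar C^j$. Set each binary variable to 1 only where this is needed.

Then $\bar\imath^j_t\le b^j_t\le u^j_t$, which gives (2). Proposition 8 and the monotonicity of $I_t$ give (3). The order cost is at most

$$(30+10+20)\sum_ec_ex_e=60(fx+py).$$

Finally, if $\bar\imath^j_t>0$, then $b^j_t>0$. Proposition 7 then gives $\bar\imath^j_t\le\frac54i^j_t$ and $w_t\ge z^j_t>\frac45$. □

*Remark 2.* Suppose there are $\Delta$ shared bounds, such as volume and weight, each with positive time-invariant unit sizes. Write (6) for each of them in its own units. Section 4.2 does not depend on the units, and extra supply never increases inventory. Applying Section 4.3 once per bound gives a gap of at most $30+30\Delta$.

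**Example 3.** Take $m\ge3$ items with $d^j=(0,1)$, $u^j=(1,0)$, $f^j_2=1$, and no other costs. Let $W_1=m-m/(m-1)$. Every plan places at least two orders in period 2.

The point with $x^j_2=y^j_2=1/(m-1)$ and $x^j_1=z^j_t=w_t=1$ lies in every single-item hull. In (6), $\rho>0$ only if $m$ or $m-1$ items have horizon 2, and in both cases equality holds. The point costs $m/(m-1)$, so the integrality gap of $\mathcal R$ is at least 2. □

**4.4. Separation.** Inequalities (4) and (5) are separated by evaluating their left sides for all $j,k,\ell$. The family (6) has exponentially many horizon vectors, but the rounding identifies the few that matter.

**Corollary 10.** *For every fixed $\varepsilon>0$, LSSW has a polynomial-time $(60+\varepsilon)$-approximation algorithm.*

*Proof.* For a rational $V\ge0$, apply the ellipsoid method to the points of $\mathcal R$ of cost at most $V$. All inequalities have polynomial encoding length.

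At a query point, first test the cost bound, the variable bounds, and (1)–(5). If they hold, carry out Section 4.2 and test the at most $n-1$ inequalities (12). A failed test gives a separating linear inequality. If no test fails, the proof of Theorem 5 gives a plan of cost at most $60V$, and we stop. Thus in polynomial time we either obtain such a plan or learn that $V$ is below the minimum cost $V^*$ over $\mathcal R$.

If $V^*>0$, it lies between $2^{-\sigma}$ and $2^\sigma$ for a computable $\sigma$ that is polynomial in the input size. Try $V=0$, and then $V=2^{-\sigma}(1+\varepsilon/60)^k$ for $k=0,1,\dots$. The first plan obtained costs at most $(60+\varepsilon)V^*$. □

## 5. CONCLUDING REMARKS

The inventory-bound inequalities approximate the single-item problem within a small constant under all nonnegative costs. They give a constant for a shared warehouse too, provided that each item has its own horizon. The proof also suggests how to choose horizons in a cutting-plane code: round each item separately and take its next period with zero inventory. We have not tested this rule computationally.

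The exact gaps remain open. For one item they lie between $4/3$ and 2 without inventory fixed costs, and between $4/3$ and 3 with them. For a shared warehouse the gap lies between 2 and 60. Proposition 11 uses item bounds, so it leaves open whether an approximation scheme exists when only the shared bound is present.

## 6. APPENDIX: LIMITS OF APPROXIMATION

**Proposition 11.** *LSSW has no polynomial-time approximation scheme unless P = NP, even if every order costs 1 and all other costs are zero.*

*Proof.* Minimum vertex cover in cubic graphs has no such scheme unless P = NP (Alimonti and Kann, 2000). Take a cubic graph with $m$ vertices, edges $1,\dots,3m/2$, and minimum cover size $\gamma\ge m/2$. Let $n=3m+1$ and $\delta_t=4^{n-t}$.

Each vertex is an item. If its edges are $r_1<r_2<r_3$, put

$$(s_1,\dots,s_5)=(2r_1,\ 2r_1+1,\ 2r_2,\ 2r_2+1,\ 2r_3).$$

The item has demand $\delta_t$ in the periods $t\in\{1,s_1,\dots,s_5\}$ and no other demand. For $t\ge1$, its bound $u_t$ is its next positive demand after $t$, or 0 if there is none. For each edge $r$, let $W_{2r-1}=\frac53\delta_{2r}$. The other capacities are large enough to be redundant. At most two items have demand in any period $t\ge2$, so the total demand after period $2r$ is less than $\frac23\delta_{2r}$.

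Given a vertex cover, let its members order in periods $1,s_1,s_3,s_5$, and let the other items order in periods $1,s_2,s_4$. Each order lasts until the next one. No item then holds more than its next demand. After period $2r-1$, at most one of the two demands of period $2r$ is in stock, so the shared bound holds. Hence there is a plan of cost $3m+\gamma$.

Conversely, take any plan. We may assume that each item orders only in its demand periods, since other orders can be postponed or cancelled. Each item orders in period 1. Its bound forces an order in $s_a$ or $s_{a+1}$ for each $a\in[1,4]$. So it places at least three orders, and exactly three only by using $1,s_2,s_4$.

Since $2\delta_{2r}>W_{2r-1}$, some end of edge $r$ orders in period $2r$. That item places at least four orders. Thus a plan of cost $V$ yields a vertex cover of size at most $V-3m$. As $3m+\gamma\le7\gamma$, a $(1+\varepsilon)$-approximate plan yields a $(1+7\varepsilon)$-approximate cover. □

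Corollary 10 relies on the warehouse limiting volume. It does not extend to a limit on the number of items in stock.

**Proposition 12.** *Replace (3) by $\sum_jz^j_t\le m-1$ for all $t$. The resulting problem has no polynomial-time $o(\log n)$-approximation algorithm unless P = NP.*

*Proof.* Let $S_1,\dots,S_m$ be a set cover instance on $[1,N]$ with optimum $\gamma$, and let $n=N+2$. Item $j$ has demand 1 in periods $2,\dots,N+1$ and demand $mN$ in period $N+2$. Its bounds are redundant and inventory is free. The order costs are as follows.

- Ordering in period 1 is free.
- For $t\in[1,N]$, period $t+1$ has linear cost $1/(mN)$. Its fixed cost is 0 if $t\in S_j$ and $m$ otherwise.
- Period $N+2$ has fixed cost 1 and linear cost 0.

Take a minimum cover. Each of its items $j$ orders in periods 1, $N+2$, and $t+1$ for $t\in S_j$, with each order lasting until the next. The other items order everything in period 1. This is feasible and costs at most $\gamma+1\le2\gamma$.

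Conversely, take a solution of cost $V<m$. For each $t\in[1,N]$, some item $j$ has no stock after period $t$. It must order in period $t+1$, so $t\in S_j$. It also buys its last demand after period 1, at a cost of at least 1. These items form a cover of size at most $V$. If $V\ge m$, all the sets form such a cover.

So an $\alpha$-approximation gives a $2\alpha$-approximation for set cover. Approximating set cover within $(1-\varepsilon)\ln N$ is NP-hard (Dinur and Steurer, 2014). □
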